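\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\TE}{\mathcal{T}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$}

\title{What prewhitening hides: Lyapunov exponents and tests for independence between two stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when independence and Granger causality between two time series can be read from their innovations, as residual-based tests presume. We consider stationary series with trivial remote pasts, each following a nonlinear model with non-degenerate i.i.d.\ innovations. Suppose each model has a finite-dimensional state with a stationary density, and satisfies local smoothness and logarithmic moment conditions. We show that prewhitening preserves independence, and likewise Granger non-causality, under every stationary joint law if and only if neither model has a positive Lyapunov exponent. Otherwise one series can Granger-cause the other while the two innovation sequences are exactly independent. If the series are also $\beta$-mixing with atomless innovations, the suprema of the mutual information rate and of the transfer entropy that can be hidden in this way both equal the sum of the positive Lyapunov exponents of the two models. Without smoothness or a density, the same results hold with a relative entropy in place of this sum. Finally, for root-$n$ residuals, we modify the Hilbert--Schmidt independence criterion (HSIC) test so that it has the correct asymptotic size and is consistent against every stationary ergodic dependence between the two series.

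\medskip\noindent\emph{Keywords:} Granger causality; Hilbert--Schmidt independence criterion; Lyapunov exponent; prewhitening; testing for independence; transfer entropy.
\end{abstract}

\section{Introduction}

A standard way to decide whether two time series are related is to prewhiten them: one fits a separate model to each series and looks for dependence between the residuals. Haugh (1976) and Hong (1996) developed this method for linear models, and Cheung and Ng (1996) for volatility models. Pierce and Haugh (1977) showed that, in the linear setting, the innovations also reveal the direction of Granger causality. Wang, Li and Zhu (2018) carried the method to general nonlinear multivariate models, replacing cross-correlations by the Hilbert--Schmidt independence criterion (HSIC) of Gretton et al.\ (2005). They start from the premise that the two series are unrelated exactly when their innovation sequences are independent.

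The premise is immediate when each series is a function of its innovations, as in a stable linear model. A nonlinear model only guarantees that the innovations are a function of the series, and then the premise can fail badly. In Section 5 we give a uniformly ergodic threshold autoregression with Gaussian innovations, and a second series driven by it at lag one. The two series have correlation above $0.99$. Both marginal models are correctly specified, yet the two innovation sequences are exactly independent. No choice of kernel or lags can reveal this dependence from the innovations.

This paper finds the exact scope of the premise. Our standing condition is that the series have trivial remote pasts and non-degenerate innovations. For locally smooth models with a stationary density and logarithmic moments, Theorem \ref{thm1} shows that the premise holds if and only if neither model has a positive Lyapunov exponent. The same condition is necessary and sufficient for a nonlinear version of the Pierce--Haugh theorem. It is strictly weaker than asking each series to be a function of its innovations. If, in addition, the series are $\beta$-mixing and the innovations atomless, Theorem \ref{thm2} measures the failure:
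\[
\sup \MI(Y_1;Y_2)=\sup\TE(Y_1\to Y_2)=\sum_i\lambda_{1i}^{+}+\sum_i\lambda_{2i}^{+}.
\]
Here $\MI$ is the mutual information rate, $\TE$ is the transfer entropy, $\lambda_{si}$ are the exponents of model $s$, and the suprema run over the stationary joint laws with independent innovation sequences. Theorem \ref{thm3} then shows that, with root-$n$ residuals, a modified HSIC test is consistent against all ergodic alternatives whatever the exponents are.

Several earlier works are close to ours. Whether a series is generated by i.i.d.\ noise is an old question of Wiener; see Rosenblatt (2009). Doukhan and Truquet (2026) showed that a positive exponent can prevent trajectories of a uniformly ergodic autoregression from merging under common innovations, and Theiler and Eubank (1993) found that linear prewhitening can obscure chaos. These papers concern one series. In ergodic theory, Benzoni (2023) calls an extension \emph{confined} if independence from the factor forces independence from the whole system. Building on work of Thouvenot, he ties this property to equality of entropies for K-systems of finite entropy. In that case the equivalence of (a) and (b) in Theorem \ref{thm1} is essentially known. Series with atomless innovations have infinite entropy, and we know of no earlier counterpart of our results on causality or on the size of the loss.

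The passage from entropy to exponents is Pesin's formula. For random maps it is due to Ledrappier and Young (1988) and Liu (1999) on compact manifolds, and to Biskamp (2012) for $C^2$ diffeomorphisms of Euclidean space. Lian and Zhang (2026) prove the upper bound for $C^2$ maps of non-compact manifolds. Time series models are often non-invertible, singular or discontinuous on a non-compact space. We therefore prove the formula in that generality, adapting the arguments of Ruelle (1978) and Ma\~n\'e (1981). Unstable poles play an analogous role in the information inequalities of linear control (Martins and Dahleh, 2008).

One can also avoid prewhitening altogether. See Ghoshal and Shao (2026) for a kernel test on the raw series, and Yao and Zhou (2026) for a shift test that is consistent in great generality. The purpose of our test is to keep the main convenience of residuals, a null law of i.i.d.\ type that needs no block length or long-run variance.

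Section 2 sets up the model and the dependence measures. Section 3 contains the main results, and Section 4 the modified test. Examples and concluding remarks occupy Sections 5 and 6, and all proofs are collected in the Appendix.

All processes are indexed by the integers, take values in standard Borel spaces, and are jointly strictly stationary. For a process $W$, we write $W_{i:j}=(W_i,\dots,W_j)$ and $W_{\le t}=(\dots,W_{t-1},W_t)$, and define $W_{<t}$ and $W_{\ge t}$ similarly. Without a time index, $W$ is the whole path. Further, $x^+=\max(x,0)$, $\log^+x=(\log x)^+$, $\|\cdot\|$ is the Hilbert or operator norm, $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values of $A$, $B(x,r)$ is an open ball, and $C$ is a constant that may change from line to line.

\section{The model and the dependence measures}

\subsection{Review of entropy and information rates}

Let $H(\cdot\mid\cdot)$ and $I(\cdot\,;\cdot\mid\cdot)$ denote conditional entropy and mutual information. We use their chain rules and their continuity along increasing $\sigma$-fields; see Pinsker (1964) and Gray (2011). A \emph{quantization} of $W$ is a process $q(W_t)$ with $q$ measurable and finite-valued. To \emph{refine} it is to pass along nested finite partitions that generate the Borel sets.

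For countable-valued processes $a,b$ with $H(a_0),H(b_0)<\infty$, put $h(a\mid W)=H(a_0\mid a_{<0},W)$ and $h(a)=H(a_0\mid a_{<0})$. The following facts are standard (Glasner, 2003; Downarowicz, 2011):
\begin{gather}
h(a\mid W)=\lim_n n^{-1}H(a_{1:n}\mid W)=\lim_n n^{-1}H(a_{1:n}\mid W_{1:n}),\label{E1}\\
h(a,b\mid W)=h(b\mid W)+h(a\mid b,W),\label{E2}\\
h(a\mid b)\downarrow h(a\mid W)\quad\text{as a quantization $b$ of $W$ is refined.}\label{E3}
\end{gather}
The \emph{mutual information rate} of Dobrushin and Pinsker is
\[
\MI(W;W')=\sup_{a,a'}\lim_n n^{-1}I(a_{1:n};a'_{1:n})=\sup_a\,\{h(a)-h(a\mid W')\},
\]
where $a$ and $a'$ range over the quantizations of $W$ and $W'$. The first expression shows that $\MI$ is symmetric. The second shows that it cannot increase when an argument is replaced by a function of its path. For finite-valued $a$, we have $\MI(a;W')=h(a)-h(a\mid W')$.

The \emph{transfer entropy} (Schreiber, 2000) is
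\[
\TE(W\to W')=I(W'_t;W_{<t}\mid W'_{<t}).
\]
We say that $W$ \emph{Granger-causes} $W'$ if $\TE(W\to W')>0$, that is, if $W'_t$ and $W_{<t}$ are not conditionally independent given $W'_{<t}$.

\subsection{Innovations and hidden entropy}

For $s=1,2$, let $Y_s=\{Y_{st}\}$ be a stationary series in $\R^{d_s}$. As in Wang, Li and Zhu (2018), we suppose that
\begin{equation}\label{model}
Y_{st}=f_s(Y_{s,<t},\eta_{st}),\qquad \eta_{st}=g_s(Y_{s,\le t}),\qquad \eta_{st}\text{ is independent of }Y_{s,<t},
\end{equation}
for measurable $f_s$ and $g_s$, which absorb the true parameters. The innovations $\eta_{st}\in\R^{d_s}$ are then i.i.d., with a law that we call $\nu_s$. Model \eqref{model} describes each series separately. A \emph{coupling} is a stationary joint law of $(Y_1,Y_2)$ with the two given marginal laws. We write $\mathcal C_0$ for the set of couplings under which the sequences $\eta_1$ and $\eta_2$ are independent. The null hypothesis of a residual-based test is thus $\mathcal C_0$, while the hypothesis of interest is the product coupling alone.

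When only one series is involved, we drop $s$. Its \emph{hidden entropy} is
\[
\kappa=\sup\{h(b\mid\eta): b\text{ is a quantization of }Y\}\in[0,\infty],
\]
the Kolmogorov--Sinai entropy of $Y$ relative to $\eta$. It vanishes if $Y$ is a function of $\eta$.

Let $k(x,y)=\exp(-\|x-y\|^2/2)=\langle\varphi(x),\varphi(y)\rangle$ be the Gaussian kernel on a separable Hilbert space. Its feature map $\varphi$ has norm one and is $1$-Lipschitz, and on $\R^d$ it has bounded second derivatives. Given residuals $\widehat\eta_{st}$, $1\le t\le n$, the single HSIC statistic $S_n(m)$ of Wang, Li and Zhu is the squared Hilbert--Schmidt norm of the sample cross-covariance of $\varphi(\widehat\eta_{1t})$ and $\varphi(\widehat\eta_{2,t+m})$. Their joint statistics are sums of $S_n(m)$ over finitely many lags.

\section{Theory of prewhitening}

\subsection{Technical conditions}

Each assumption refers to both series and involves only their marginal laws.

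\begin{ass}\label{A1}
The series $Y$ satisfies \eqref{model}, its remote past $\bigcap_t\sigma(Y_{\le t})$ is trivial, and $\nu$ is not a point mass.
\end{ass}

\begin{ass}\label{A2}
The series $Y$ is $\beta$-mixing, and $\nu$ has no atoms.
\end{ass}

\begin{ass}\label{A3}
(i) There is a stationary state $X_t\in\R^D$, which is a fixed function of $Y_{\le t}$ and determines $Y_t$, such that $X_t=F_t(X_{t-1})$, where $F_t=F(\cdot,\eta_t)$ for a Borel map $F$.

(ii) There are $\gamma\in(0,1]$ and $r_t=r(Y_{\le t})\in(0,1]$ such that, almost surely, $F_t$ is $C^1$ on $B(X_{t-1},r_t)$ and, on this ball,
\[
\|F_t'(x)-A_t\|\le(\|x-X_{t-1}\|/r_t)^{\gamma},\qquad\text{where }A_t=F_t'(X_{t-1}).
\]

(iii) $E[\log^+\|X_t\|+\log^+\|A_t\|+\log(1/r_t)]<\infty$.

(iv) $X_t$ has a Lebesgue density $p$.
\end{ass}

\begin{ass}\label{A4}
The residuals, computed from $Y_{1:n}$, satisfy $\widehat\eta_t=\eta_t+\Delta_t\zeta_n+R_{tn}$, where the matrix $\Delta_t$ is a fixed function of $Y_{\le t}$ with $E\|\Delta_t\|^2<\infty$, $\zeta_n=O_p(n^{-1/2})$, and $\sum_{t=1}^n\|R_{tn}\|=o_p(n^{1/2})$.
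\end{ass}

A few comments are in order. The remote past of any $\alpha$-mixing series is trivial, and a trivial remote past implies mixing in the ergodic sense. No rate is required in Assumption \ref{A2}. Assumption \ref{A4} is the usual expansion for a smooth parametric model with a root-$n$ estimator and negligible initial values, with $\zeta_n$ the estimation error.

Assumption \ref{A3} allows $F_t$ to be discontinuous and non-injective, and $A_t$ to be singular. For instance, let $Y_t=m(X_{t-1})+\Sigma(X_{t-1})\eta_t$, where $X_t$ stacks finitely many recent observations. Suppose $m$ and $\Sigma$ are $C^2$ off finitely many hyperplanes, with polynomially bounded first and second derivatives. Suppose also that $|\det\Sigma|$ is bounded away from zero, $\eta_t$ has a bounded density, and $Y_t$ and $\eta_t$ have finite logarithmic moments. Then $p$ is bounded, so the distance $\delta_t$ from $X_{t-1}$ to the hyperplanes satisfies $E\log^+(1/\delta_t)<\infty$. The assumption holds with $\gamma=1$ and $1/r_t=1/\delta_t+C(1+\|X_{t-1}\|)^C(1+\|\eta_t\|)$.

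Under Assumptions \ref{A1} and \ref{A3}, the \emph{Lyapunov exponents}
\[
\lambda_i=\lim_n n^{-1}\log\sigma_i(A_n\cdots A_1)\in[-\infty,\infty),\qquad 1\le i\le D,
\]
exist almost surely and are constant (Ruelle, 1979). We put $\Lambda=\sum_i\lambda_i^+$.

\subsection{Some lemmas}

The first lemma bounds the effect of prewhitening one series.

\begin{lem}\label{L1}
Let $Y$ satisfy \eqref{model}, and let $W$ be jointly stationary with $Y$. Then

(i) $\MI(W;\eta)\le\MI(W;Y)\le\MI(W;\eta)+\kappa$;

(ii) $\TE(W\to\eta)\le\TE(W\to Y)\le\TE(W\to\eta)+\kappa$;

(iii) if $W$ is i.i.d., $\TE(\eta\to W)\le\TE(Y\to W)\le\TE(\eta\to W)+\kappa$.
\end{lem}

The second lemma turns hidden entropy into a second white noise, produced in real time by the series and independent of all its innovations. It is a randomized, causal substitute for the relative Sinai theorem (Thouvenot, 1975), and it uses a randomized form of the transform of Rosenblatt (1952).

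\begin{lem}\label{L2}
Let $Y$ satisfy \eqref{model}, let $b$ be a quantization of $Y$, and let $V$ be an i.i.d.\ uniform sequence on $(0,1)$ independent of $Y$. There is a process $U_t=u(Y_{\le t},V_t)$ such that

(i) $U$ is i.i.d.\ uniform on $(0,1)$ and independent of the whole sequence $\eta$;

(ii) $\MI(U;Y)=h(b\mid\eta)$;

(iii) if $h(b\mid\eta)>0$, there is a Borel set $B$ with $\mathrm{cov}(1\{Y_t\in B\},1\{U_t>c\})>0$ for all $c\in(0,1)$.
\end{lem}

The third lemma is the form of Pesin's formula that we need.

\begin{lem}\label{L3}
Under Assumptions \ref{A1} and \ref{A3}, $\kappa=\Lambda$.
\end{lem}

\subsection{Main results}

We first characterize the pairs of models for which prewhitening is legitimate.

\begin{thm}\label{thm1}
Under Assumption \ref{A1}, the following statements are equivalent.

(a) $\kappa_1=\kappa_2=0$.

(b) Under every coupling, $Y_1$ and $Y_2$ are independent if and only if $\eta_1$ and $\eta_2$ are.

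(c) Under every coupling, and for both $(s,s')=(1,2)$ and $(2,1)$, $Y_s$ Granger-causes $Y_{s'}$ if and only if $\eta_s$ Granger-causes $\eta_{s'}$.

\noindent If Assumption \ref{A3} also holds, they are equivalent to

(d) Neither model has a positive Lyapunov exponent.

\noindent Moreover, under Assumption \ref{A1}, if $\kappa_1>0$, there are an ergodic coupling in $\mathcal C_0$ and Borel sets $B_1,B_2$ such that
\begin{equation}\label{cov}
\mathrm{cov}\big(1\{Y_{1,t-1}\in B_1\},\,1\{\eta_{2t}\in B_2\}\big)>0.
\end{equation}
Under this coupling, $Y_1$ Granger-causes $Y_2$.
\end{thm}

Thus a positive exponent in one model is enough to break the method, even when the other series is Gaussian white noise. By \eqref{cov}, the missed dependence already appears at lag one. The next theorem says how large it can be.

\begin{thm}\label{thm2}
(i) Under \eqref{model}, every coupling satisfies
\begin{align*}
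\MI(\eta_1;\eta_2)&\le\MI(Y_1;Y_2)\le\MI(\eta_1;\eta_2)+\kappa_1+\kappa_2,\\
\TE(\eta_1\to\eta_2)&\le\TE(Y_1\to Y_2)\le\TE(\eta_1\to\eta_2)+\kappa_1+\kappa_2.
\end{align*}

(ii) Under Assumptions \ref{A1} and \ref{A2},
\[
\sup_{\mathcal C_0}\MI(Y_1;Y_2)=\sup_{\mathcal C_0}\TE(Y_1\to Y_2)=\kappa_1+\kappa_2.
\]
If Assumption \ref{A3} also holds, the common value is $\Lambda_1+\Lambda_2$.
\end{thm}

By (i), prewhitening with the true models never creates Granger causality. By (ii), the bound on what it removes is sharp for each pair of models covered. The consequence for testing is as follows.

\begin{cor}\label{C1}
Suppose Assumption \ref{A1} holds and $\kappa_1+\kappa_2>0$. There is an ergodic coupling under which the series are dependent, and

(i) every test computed from $(\eta_1,\eta_2)$ rejects with the same probability as when the series are independent;

(ii) if Assumption \ref{A4} holds, $nS_n(m)=O_p(1)$ for every fixed lag $m$.
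\end{cor}

Hence the single and joint HSIC statistics keep their null order of magnitude. This does not contradict the consistency theorem of Wang, Li and Zhu (2018), whose alternatives have dependent innovations.

\section{An HSIC-based test consistent against all ergodic alternatives}

The loss can be avoided by comparing each residual with the observed histories of both series. Encode a history by $z_{st}=(2^{-j}\arctan Y_{s,t-j})_{j\ge0}\in\ell^2$, with $\arctan$ taken coordinatewise. Define $\widehat z_{st}$ in the same way, with zero in place of the unobserved $Y_{su}$, $u\le0$. Let $K_s$, $K_s^-$ and $L_s$ be the $n\times n$ matrices with entries
\[
k(\widehat z_{si},\widehat z_{sj}),\qquad k(\widehat z_{s,i-1},\widehat z_{s,j-1}),\qquad k(\widehat\eta_{si},\widehat\eta_{sj}),
\]
respectively. With $\Pi$ the centring matrix and $\circ$ the entrywise product, put
\[
M_1=\Pi K_1\Pi,\quad N_1=K_2^-\circ(\Pi L_2\Pi),\quad M_2=\Pi K_2^-\Pi,\quad N_2=K_1^-\circ(\Pi L_1\Pi).
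\]
Our test statistic is
\[
Q_n=n^{-2}\{\mathrm{trace}(M_1N_1)+\mathrm{trace}(M_2N_2)\}.
\]
Let $\widehat\mu_{si}$ and $\widehat\mu'_{sj}$ be the eigenvalues of $M_s/n$ and $N_s/n$. The critical value $\widehat c_\alpha$ is the upper $\alpha$-quantile, given the data, of $\sum_{s,i,j}\widehat\mu_{si}\widehat\mu'_{sj}\mathcal Z_{sij}^2$, where the $\mathcal Z_{sij}$ are i.i.d.\ $N(0,1)$.

Splitting dependence into directed parts follows Geweke (1982). Multiplying a residual by features of the conditioning variable follows Daudin (1980) and Zhang et al.\ (2011), who also calibrate by eigenvalues.

\begin{thm}\label{thm3}
Suppose Assumptions \ref{A1} and \ref{A4} hold, and let $0<\alpha<1$.

(i) If $Y_1$ and $Y_2$ are independent, then $P(nQ_n>\widehat c_\alpha)\to\alpha$.

(ii) Under every other ergodic coupling, $P(nQ_n>\widehat c_\alpha)\to1$.
\end{thm}

There is no condition on $\kappa_s$ and no mixing rate, and estimation does not affect the null limit. Part (ii) also covers dependent innovation sequences that are pairwise independent at every lag.

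\section{Examples}

In both examples the conditional mean is bounded and the innovations are Gaussian. The chains therefore satisfy Doeblin's condition, and Assumptions \ref{A1} and \ref{A2} hold.

\subsection{A threshold model}

Let $\langle y\rangle=y-\lfloor y\rfloor$, let $\theta$ be a positive integer, and consider the stationary solution of
\[
Y_{1t}=\theta\langle Y_{1,t-1}\rangle+\eta_{1t},\qquad Y_{2t}=b_t+\varepsilon_t,\qquad b_t=\lfloor\theta\langle Y_{1,t-1}\rangle\rfloor.
\]
Here $\eta_{1t}\sim N(0,\sigma^2)$, and $\varepsilon$ is an i.i.d.\ $N(0,\sigma^2)$ sequence independent of $Y_1$. Every map $w\mapsto\langle\theta w+e\rangle$ preserves the uniform law on $[0,1)$. Hence $\langle Y_{1t}\rangle$ is uniform. It remains so given $\eta_{1,\ge u}$ for any $u$, and therefore given $\eta_1$. Assumption \ref{A3} holds with $r_t$ the distance from $Y_{1,t-1}$ to the integers, and $\kappa_1=\log\theta$.

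If $\theta=1$, then $\kappa_1=0$, although $Y_1$ is not a function of $\eta_1$. So the criterion of Theorem \ref{thm1} is strictly weaker than the familiar sufficient condition.

Now let $\theta\ge2$. For uniform $w$, the variables $\lfloor\theta w\rfloor$ and $\langle\theta w+e\rangle$ are independent and uniform. By induction, $b_1,\dots,b_t,\langle Y_{1t}\rangle$ are independent and uniform given $\eta_1$. Thus $Y_2$ is i.i.d., is its own innovation sequence, and is independent of $\eta_1$. However,
\[
\mathrm{corr}(Y_{1t},Y_{2t})=\frac{\theta^2-1}{\{(\theta^2+12\sigma^2)(\theta^2-1+12\sigma^2)\}^{1/2}},
\]
which exceeds $0.99$ for $\theta=10$ and $\sigma=0.1$.

\subsection{A smooth model}

The failure does not depend on jumps or on special parameter values. Let $Y_t=\theta\sin Y_{t-1}+\eta_t$ with $\theta>0$ and $\eta_t\sim N(0,1)$. The exponent is $\lambda=\log\theta+E\log|\cos Y_t|$. We have $|E\cos(2jY_t)|\le e^{-2j^2}$ and, in $L^2(0,\pi)$,
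\[
\log|\cos y|=-\log2-\sum_{j\ge1}(-1)^jj^{-1}\cos(2jy).
\]
Since $Y_t$ modulo $\pi$ has a bounded density, we may integrate term by term to get $|\lambda-\log(\theta/2)|<0.136$. So this model has $\kappa=0$ for $\theta\le1.7$. For every $\theta\ge2.3$, it admits hidden dependence with any second series that satisfies Assumption \ref{A1}.

\section{Concluding remarks}

Under Assumptions \ref{A1} and \ref{A3}, the null hypothesis of a residual-based test coincides with independence of the series exactly when both top Lyapunov exponents are non-positive. This is a condition on each marginal model, so it can be examined before testing; see, e.g., Shintani and Linton (2004). When it is in doubt, the test of Section 4 still applies. We have not studied the finite-sample power of that test. It would also be useful to know the local efficiency of residual-based tests against alternatives that are only partly hidden.

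\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}
\section*{Appendix: Proofs}

Let $Z$ stand for either $Y$ or $\eta$. Given $Z_{<t}$, the variables $Z_t$ and $\eta_t$ determine each other, and $\eta_t$ is independent of $Z_{<t}$. Hence, for any random element $\xi$,
\begin{equation}\label{a1}
I(Z_t;\xi\mid Z_{<t})=I(\eta_t;\xi,Z_{<t}).
\end{equation}

\pf{Lemma \ref{L1}}
Let $a$ be countable-valued with $H(a_0)<\infty$, and let $b$ be a quantization of $Y$. By \eqref{E2}, $h(a\mid\eta)\le h(b\mid\eta)+h(a\mid b,\eta)\le\kappa+h(a\mid b)$. Refining $b$ gives
\begin{equation}\label{a2}
h(a\mid Y)\le h(a\mid\eta)\le h(a\mid Y)+\kappa.
\end{equation}
Applied to the quantizations $a$ of $W$, this proves (i).

Now let $a$ be finite-valued. The chain rule gives
\[
I(a_{1:n};Z_{\le n})=\sum_{t=1}^n\big\{I(Z_t;a_{1:t-1}\mid Z_{<t})+I(a_t;Z_{\le t}\mid a_{1:t-1})\big\},
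\]
which is the conservation law of Marko (1973) and Massey and Massey (2005). Divide by $n$. The left side tends to $\MI(a;Z)$ by \eqref{E1}. The summands converge by stationarity, \eqref{a1} and continuity along increasing $\sigma$-fields. We obtain
\begin{equation}\label{a3}
\MI(a;Z)=\Phi(Z)+\Psi(Z),\qquad \Phi(Z)=I(\eta_t;a_{<t},Z_{<t}),\quad \Psi(Z)=I(a_t;Z_{\le t}\mid a_{<t}),
\end{equation}
with all terms finite. Since $\eta_{\le t}$ is a function of $Y_{\le t}$, both $\Phi(Y)-\Phi(\eta)$ and $\Psi(Y)-\Psi(\eta)$ are non-negative. Their sum is at most $\kappa$ by (i), so each lies in $[0,\kappa]$.

For (ii), take $a_t=q(W_t)$ and refine $q$. Then $\Phi(Z)\uparrow\TE(W\to Z)$ by \eqref{a1}. For (iii), take $a_t=q(W_{t+1})$. As $W$ is i.i.d., $\Psi(Z)=I(a_t;a_{<t},Z_{\le t})$, which increases under refinement to $I(W_{t+1};W_{\le t},Z_{\le t})=\TE(Z\to W)$. \done

\pf{Lemma \ref{L2}}
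Label the values of $b_t$ as $1,\dots,r$. Put $\pi_t(j)=P(b_t=j\mid b_{<t},\eta)$ and $\Gamma_t(j)=\sum_{i\le j}\pi_t(i)$. By \eqref{model}, $\eta_{\ge t+1}$ is independent of $Y_{\le t}$. So $\pi_t$ depends only on $(b_{<t},\eta_{\le t})$, and is a function of $Y_{\le t}$. Define
\[
U_t=\Gamma_t(b_t-1)+V_t\,\pi_t(b_t).
\]

(i) Given $(b_{<t},V_{<t},\eta)$, the variable $U_t$ falls in the interval $(\Gamma_t(j-1),\Gamma_t(j))$ with probability equal to its length, and is uniform there. Hence it is uniform on $(0,1)$ and independent of $(b_{<t},V_{<t},\eta)$. This triple determines $(U_{<t},\eta)$, and (i) follows.

(ii) Given $Y$, the $U_t$ are independent, and $U_t$ is uniform on an interval of length $\pi_t(b_t)$. For a quantization $a$ of $U$, we therefore have $h(a)-h(a\mid Y)=I(a_0;Y)$. The supremum over $a$ is $I(U_0;Y)=-E\log\pi_0(b_0)=h(b\mid\eta)$.

(iii) If $h(b\mid\eta)>0$, then $P(0<\Gamma_t(j)<1)>0$ for some $j$. Almost surely, $b_t>j$ if and only if $U_t>\Gamma_t(j)$, and $U_t$ is independent of $\Gamma_t(j)$. Hence
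\[
\mathrm{cov}(1\{b_t>j\},1\{U_t>c\})=E[\min(\Gamma_t(j),c)-c\,\Gamma_t(j)]>0.
\]
The event $\{b_t>j\}$ has the form $\{Y_t\in B\}$. \done

\medskip
For Lemma \ref{L3}, write $F^{(n)}=F_n\circ\cdots\circ F_1$, $A^{(n)}=A_n\cdots A_1$ and $w_t=\log(2+\|A_t\|)+\log(1/r_t)$. Then $Ew_t<\infty$. We need one elementary estimate.

\begin{lem}\label{LA}
Suppose Assumption \ref{A3} holds. Let $0<\delta\le1$, $\bar w=w_1+\cdots+w_n$ and $\rho=(\delta e^{-3\bar w})^{1/\gamma}$. On $B(X_0,\rho)$, the map $F^{(n)}$ is $C^1$ and its derivative is within $\delta$ of $A^{(n)}$.
\end{lem}

\begin{proof}
On $B(X_{t-1},r_t)$, the map $F_t$ is $(1+\|A_t\|)$-Lipschitz. For $x\in B(X_0,\rho)$, induction on $t\le n$ gives
\[
\|F^{(t-1)}(x)-X_{t-1}\|/r_t\le\rho e^{\bar w}<1.
\]
The derivative of $F_t$ at $F^{(t-1)}(x)$ is thus within $(\rho e^{\bar w})^\gamma\le\delta e^{-2\bar w}$ of $A_t$. Replacing the factors of the product one at a time, the total error is at most $n\delta e^{-2\bar w}\prod_t(1+\|A_t\|)\le n\delta e^{-\bar w}$. This is at most $\delta$, because $e^{\bar w}\ge2^n$.
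\end{proof}

\pf{Lemma \ref{L3}}
Integer parts of vectors are taken coordinatewise. Since $E\log^+\|X_0\|<\infty$, we have $H(\lfloor X_0\rfloor)<\infty$.

\emph{Step 1: $\kappa\le\Lambda$.} Fix $N$, and let $\xi_t=\lfloor2^\ell X_t\rfloor$ label the dyadic cube of side $2^{-\ell}$ containing $X_t$. For a quantization $b$ of $Y$, the chain rule and stationarity give
\[
H(b_{1:jN}\mid\eta)\le H(\xi_0)+jH(\xi_N\mid\xi_0,\eta)+jH(b_{1:N}\mid\xi_0,\eta).
\]
Divide by $j$ and let $j\to\infty$. The last entropy tends to zero as $\ell\to\infty$, because $(X_0,\eta)$ determines $b_{1:N}$. Hence
\begin{equation}\label{a4}
N\kappa\le\limsup_{\ell\to\infty}H(\xi_N\mid\xi_0,\eta).
\end{equation}

Let $G$ be the event $\{\sqrt D\,2^{-\ell}<\exp(-3(w_1+\cdots+w_N)/\gamma)\}$. Integrability of $w_t$ gives $\ell P(G^c)\to0$. Let $\mathcal N$ be the number of values of $\xi_N$ with positive probability given $(\xi_0,\eta)$. Each of them labels a cube that meets the image under $F^{(N)}$ of the cube $\xi_0$. On $G$, Lemma \ref{LA} with $\delta=1$ puts this image inside $X_N+A^{(N)}B+B$, where $B$ is the closed ball of radius $\sqrt D\,2^{-\ell}$ about zero. Therefore $\mathcal N\le C\prod_i\max\{1,\sigma_i(A^{(N)})\}$ on $G$, with $C$ depending only on $D$. Conditioning further on $1_G$,
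\[
H(\xi_N\mid\xi_0,\eta)\le\log2+E[1_G\log\mathcal N]+P(G^c)H(\xi_N\mid G^c).
\]
If $\varpi$ is the mass function of $\lfloor X_N\rfloor$, Gibbs' inequality bounds the last term by
\[
P(G^c)\,\ell D\log2-E\big[1_{G^c}\log\varpi(\lfloor X_N\rfloor)\big],
\]
which tends to zero. By \eqref{a4}, $N\kappa\le C+E\sum_i\log^+\sigma_i(A^{(N)})$. The variables $N^{-1}\sum_i\log^+\sigma_i(A^{(N)})$ tend almost surely to $\Lambda$. They are uniformly integrable, being at most $DN^{-1}\sum_{t\le N}w_t$. So $\kappa\le\Lambda$.

For the reverse inequality we may suppose $\Lambda>0$. Let $d_u\ge1$ be the number of positive exponents.

\emph{Step 2: good times.} We use the following theorem of Froyland, Lloyd and Quas (2010). For a two-sided stationary ergodic sequence of possibly singular matrices with $E\log^+\|A_t\|<\infty$, the space $\R^D$ is at each time a direct sum of stationary random subspaces, one for each distinct exponent. Each subspace is mapped into its successor, and its non-zero vectors grow at that exponent.

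Grouping the positive and the non-positive exponents gives $\R^D=E_t^u\oplus E_t^c$ with $\dim E^u_t=d_u$. Let $P_t$ be the projection onto $E_t^u$ along $E_t^c$, and let $P_t^c$ be the complementary projection. Then $A_tP_{t-1}=P_tA_t$. Let $\underline\sigma_n$ and $J_n$ be the minimum and the product of the singular values of $A^{(n)}$ restricted to $E_0^u$, and let $\overline\sigma_n$ be its norm on $E_0^c$. The multiplicative ergodic theorem for the two restrictions gives, almost surely,
\[
n^{-1}\log\underline\sigma_n\to\lambda_{d_u}>0,\qquad n^{-1}\log J_n\to\Lambda,\qquad\limsup_n n^{-1}\log\overline\sigma_n\le0.
\]
Fix $\epsilon\in(0,1)$. For some $K\ge1$ and all large $N$, the event
\[
\Omega_0=\big\{\|P_0\|,\ \|P_0^c\|,\ p(X_0)\le K;\quad\underline\sigma_n\ge4\max(1,\overline\sigma_n)\text{ for all }n\ge N\big\}
\]
has probability at least $1-\epsilon$. Call $t$ \emph{good} if the path shifted by $t$ lies in $\Omega_0$. For good $t$, let $t'$ be the first good time among $t+N,t+2N,\dots$, which exists by Poincar\'e recurrence. Put
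\[
\rho_t=\Big\{(2K)^{-1}\exp\Big(-3\sum_{t<v\le t'}w_v\Big)\Big\}^{1/\gamma},
\]
and let $\ell_t\ge1$ be the least integer with $\sqrt D\,2^{-\ell_t}<\rho_t$. At other times put $\ell_t=0$. Kac's formula for the $N$-step shift gives $E[1_{\Omega_0}\sum_{0<v\le0'}w_v]\le NEw_1$, so $E\ell_0<\infty$.

Now redefine $\xi_t=(\ell_t,\lfloor2^{\ell_t}X_t\rfloor)$. This is a stationary function of the path $Y$, and
\[
H(\xi_0)\le H(\ell_0)+H(\lfloor X_0\rfloor)+D(\log2)E\ell_0<\infty.
\]
By \eqref{a2}, $h(\xi\mid\eta)\le\kappa$. With $\xi^{(j)}=(\xi_0,\xi_N,\dots,\xi_{jN})$, it follows from \eqref{E1} that
\begin{equation}\label{a5}
\limsup_{j}\,(jN)^{-1}H(\xi^{(j)}\mid\eta_{\ge1})\le\kappa.
\end{equation}

\emph{Step 3: a volume bound.} Fix a typical path in $\Omega_0$, and let $0=t_0<\cdots<t_l$ be the good multiples of $N$ up to $jN$. By Birkhoff's theorem for the $N$-step shift, good multiples have a positive limiting frequency almost surely on $\Omega_0$. Hence $t_l/(jN)\to1$. Define
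\[
\mathcal B=\{x:\|F^{(t_i)}(x)-X_{t_i}\|<\rho_{t_i}\text{ for }0\le i\le l\}.
\]
We claim that
\begin{equation}\label{a6}
\mathrm{Leb}(\mathcal B)\le2^DK^{d_u}(4/3)^{d_ul}/J_{t_l}.
\end{equation}

Let $\bar F_i=F_{t_{i+1}}\circ\cdots\circ F_{t_i+1}$ and $\bar A_i=A_{t_{i+1}}\cdots A_{t_i+1}$. By Lemma \ref{LA}, $\bar F_i$ is $C^1$ on $B(X_{t_i},\rho_{t_i})$, with derivative within $1/(2K)$ of $\bar A_i$. In particular, $\mathcal B$ is open and $F^{(t_l)}$ is $C^1$ on it.

Consider the cones $\mathcal K_i=\{v:\|P^c_{t_i}v\|\le\|P_{t_i}v\|\}$. Let $\|M-\bar A_i\|\le1/(2K)$, $v\in\mathcal K_i$ and $v^u=P_{t_i}v$. Since $\|v\|\le2\|v^u\|$ and $t_{i+1}$ is good, both projections of $(M-\bar A_i)v$ at time $t_{i+1}$ have norm at most $\|v^u\|$. Since $t_i$ is good, both $\|v^u\|$ and $\|\bar A_iP^c_{t_i}v\|$ are at most $\|\bar A_iv^u\|/4$. Therefore
\begin{equation}\label{a7}
\|P_{t_{i+1}}Mv-\bar A_iv^u\|\le\tfrac14\|\bar A_iv^u\|,\qquad\|P^c_{t_{i+1}}Mv\|\le\tfrac12\|\bar A_iv^u\|.
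\end{equation}
So $M$ maps $\mathcal K_i\setminus\{0\}$ into $\mathcal K_{i+1}\setminus\{0\}$.

On a slice $\mathcal B\cap(y+E_0^u)$, define $\Theta(x)=P_{t_l}(F^{(t_l)}(x)-X_{t_l})\in E^u_{t_l}$. For $x,x'$ in the ball $B(X_{t_i},\rho_{t_i})$, we have $\bar F_i(x)-\bar F_i(x')=M(x-x')$, where $M$ is the average of the derivative along the segment. By \eqref{a7}, the difference of two distinct orbits starting in the slice stays in the cones and is never zero. Hence $\Theta$ is injective.

Likewise, the derivative of $F^{(t_i)}$ maps $E_0^u$ onto a $d_u$-dimensional subspace contained in $\mathcal K_i$, which $P_{t_i}$ identifies with $E^u_{t_i}$. By the first inequality in \eqref{a7}, the map induced by $\bar F_i'$ from $E^u_{t_i}$ to $E^u_{t_{i+1}}$ has the form $(\mathrm{Id}+R_i)\bar A_i$ with $\|R_i\|\le1/4$. The Jacobian of $\Theta$ is thus at least $(3/4)^{d_ul}J_{t_l}$. The image of $\Theta$ lies in a ball of radius $K$. By change of variables, the slice has $d_u$-dimensional volume at most $(2K)^{d_u}(4/3)^{d_ul}/J_{t_l}$. Since $\mathcal B\subset B(X_0,1)$, integrating over $y\in(E_0^u)^\perp$ proves \eqref{a6}.

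\emph{Step 4: $\kappa\ge\Lambda$.} Let $\pi^{(j)}$ be the conditional probability, given $\eta_{\ge1}$, of the observed value of $\xi^{(j)}$. On $\Omega_0$, this value records that time $0$ is good, so it forces $p(X_0)\le K$. It also records, for each $i$, a cube of diameter less than $\rho_{t_i}$ containing $X_{t_i}$. Any path with the same $\eta_{\ge1}$ and the same $\xi^{(j)}$ therefore has its initial state in $\mathcal B\cap\{p\le K\}$. As $X_0$ is independent of $\eta_{\ge1}$, we get $\pi^{(j)}\le K\,\mathrm{Leb}(\mathcal B)$. By \eqref{a6} and $l\le j$, almost surely on $\Omega_0$,
\[
\liminf_j\{-(jN)^{-1}\log\pi^{(j)}\}\ge\Lambda-N^{-1}d_u\log(4/3).
\]
The right side is positive for large $N$, and $-\log\pi^{(j)}\ge0$ everywhere. Fatou's lemma and \eqref{a5} give $\kappa\ge(1-\epsilon)\{\Lambda-N^{-1}d_u\log(4/3)\}$. Let $N\to\infty$ and then $\epsilon\to0$. \done

\medskip
Below we build couplings by drawing a series from its conditional law given a stationary process. Conditional laws commute with the shift, so the result is stationary. This is the relatively independent joining (Glasner, 2003).

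\pf{Theorem \ref{thm1}}
Apply Lemma \ref{L1}(i) to each series in turn. Next apply Lemma \ref{L1}(ii) with $(W,Y)=(Y_1,Y_2)$, and Lemma \ref{L1}(iii) with $(W,Y)=(\eta_2,Y_1)$. This gives the inequalities of Theorem \ref{thm2}(i), and hence (a)$\Rightarrow$(c).

For (a)$\Rightarrow$(b), independent series clearly have independent innovations. Conversely, under (a), every coupling in $\mathcal C_0$ has $\MI(Y_1;Y_2)=0$. We deduce independence by a classical argument. Let $b$ be a quantization of $Y_1$, let $N\ge L\geq 1$, and put $c_j=b_{jN+1:jN+L}$. Then
\[
n\{H(c_0\mid Y_{1,\le L-N})-H(c_0\mid Y_2)\}\le I(c_{0:n-1};Y_2)\le I(b_{1:nN};Y_2)=o(n).
\]
So $H(c_0\mid Y_2)\ge H(c_0\mid Y_{1,\le L-N})$. The right side tends to $H(c_0)$ as $N\to\infty$, because the remote past is trivial. Thus $b_{1:L}$ is independent of $Y_2$ for every $b$ and $L$, and stationarity gives (b).

Now suppose $\kappa_1>0$. Choose a quantization $b$ of $Y_1$ with $h(b\mid\eta_1)>0$, and take $U$ and $B_1=B$ from Lemma \ref{L2}. Choose $B_2$ with $0<\nu_2(B_2)<1$. There is a Borel map $\psi$ that sends the uniform law to $\nu_2$ and has $\psi(x)\in B_2$ exactly when $x>1-\nu_2(B_2)$. Set $\eta_{2t}=\psi(U_{t-1})$, and draw $Y_2$ from its conditional law given $\eta_2$. By Lemma \ref{L2}, this coupling lies in $\mathcal C_0$ and satisfies \eqref{cov}.

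The laws of $Y_1$, of $Y_2$ and of $(\eta_1,\eta_2)$ are ergodic, so almost every ergodic component of the coupling has the same three laws and lies in $\mathcal C_0$. The covariance in \eqref{cov} is then the average of its values over the components, and some such component satisfies \eqref{cov}. Under it the series are dependent, and by \eqref{a1},
\[
\TE(Y_1\to Y_2)\ge I(\eta_{2t};Y_{1,t-1})>0=\TE(\eta_1\to\eta_2).
\]
So (b) and (c) both fail. The case $\kappa_2>0$ is symmetric. Finally, (a)$\Leftrightarrow$(d) is Lemma \ref{L3}. \done

\pf{Theorem \ref{thm2}}
Part (i) was derived from Lemma \ref{L1} at the start of the last proof. For (ii), it remains to prove the lower bounds.

\emph{Mutual information.} For $s=1,2$, fix a quantization of $Y_s$. Let $h_s$ be its entropy rate given $\eta_s$, and let $U_s$ be the process from Lemma \ref{L2}. Since $\nu_s$ is atomless, there is a measure isomorphism $\psi_s$ from $(0,1)$ with the uniform law to $(\R^{d_s},\nu_s)$. Start from independent innovation sequences $\eta_1$ and $\eta_2$, and set
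\[
U_{1t}=\psi_2^{-1}(\eta_{2,t+1}),\qquad U_{2t}=\psi_1^{-1}(\eta_{1,t+1}).
\]
Each pair $(\eta_s,U_s)$ has the law given in Lemma \ref{L2}(i). Draw $Y_1$ and $Y_2$ conditionally independently, each from its law given $(\eta_s,U_s)$. The resulting coupling is in $\mathcal C_0$. By Lemma \ref{L2}(ii), $\MI(Y_1;\eta_2)=h_1$ and $\MI(\eta_1;Y_2)=h_2$.

Let $\mathbf b_s$ and $\mathbf e_s$ be the blocks over times $1,\dots,n$ of arbitrary quantizations of $Y_s$ and $\eta_s$. As $\mathbf e_1$ and $\mathbf e_2$ are independent,
\[
I(\mathbf b_1,\mathbf e_1;\mathbf b_2,\mathbf e_2)\ge I(\mathbf b_1;\mathbf e_2)+I(\mathbf e_1;\mathbf b_2\mid\mathbf e_2)\ge I(\mathbf b_1;\mathbf e_2)+I(\mathbf e_1;\mathbf b_2).
\]
After division by $n$, the limit of the left side is at most $\MI(Y_1;Y_2)$. Taking suprema on the right gives $\MI(Y_1;Y_2)\ge h_1+h_2$. Since $h_s$ can approach $\kappa_s$, the first supremum is $\kappa_1+\kappa_2$.

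\emph{Transfer entropy.} Fix a coupling in $\mathcal C_0$ and a quantization $a$ of the first series. For the rest of this proof, $Y$ denotes the second series. For an integer $m$, put
\[
\Phi_m=I(Y_t;a_{<t+m}\mid Y_{<t}),\qquad\Psi_m=h(a)-H(a_m\mid a_{<m},Y_{\le0}).
\]
Applying \eqref{a3} to $\{a_{t+m}\}$ gives $\Phi_m+\Psi_m=\MI(a;Y)$. Advancing the first series by $m$ steps yields another coupling in $\mathcal C_0$, whose transfer entropy is at least $\Phi_m$. By the first part, it therefore suffices to show that $\Psi_m\to0$ as $m\to\infty$.

The sequence $\Psi_m$ is non-increasing, and it tends to $\MI(a;Y)$ as $m\to-\infty$. Hence $\Phi_m\to0$ as $m\to-\infty$. Let $b$ be a quantization of $Y$ with $r$ values, and let $\mathcal P=\sigma(a_{\le0},Y_{\le0})$. By Fano's inequality, two laws on a finite set $\mathcal A$ at total variation distance $\delta$ have entropies within $\log2+\delta\log|\mathcal A|$ of each other. With $\beta(L)$ the mixing coefficient of $Y$, it follows that
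\[
I(b_{1:n};Y_{\le0})\le L\log r+\log2+n\beta(L)\log r
\]
for every $L$. Thus $I(b_{1:n};Y_{\le0})=o(n)$, and
\[
I(b_{1:n};\mathcal P)\le I(b_{1:n};Y_{\le0})+\sum_{t=1}^n\Phi_{1-t}=o(n).
\]
Consequently,
\begin{align*}
H(a_{1:n}\mid\mathcal P)&\ge H(b_{1:n}\mid\mathcal P)+H(a_{1:n}\mid a_{\le0},Y)-H(b_{1:n}\mid a_{1:n})\\
&=n\{h(b)+h(a\mid Y)-h(b\mid a)\}+o(n).
\end{align*}
Also, $\sum_{m=1}^n\Psi_m=nh(a)-H(a_{1:n}\mid\mathcal P)$ and $h(b)-h(b\mid a)=h(a)-h(a\mid b)$. We conclude that $\lim_{m\to\infty}\Psi_m\le h(a\mid b)-h(a\mid Y)$. The right side tends to zero as $b$ is refined, by \eqref{E3}. The last assertion of (ii) is Lemma \ref{L3}. \done

\pf{Corollary \ref{C1}}
Take the ergodic coupling of Theorem \ref{thm1}, exchanging the series if necessary. The law of $(\eta_1,\eta_2)$ is the same as under independence, which gives (i).

Let $S_n^0(m)$ be the statistic computed from the true innovations. It is the squared norm of the sample cross-covariance of two independent bounded i.i.d.\ sequences, so $ES_n^0(m)=O(1/n)$. Since $\varphi$ is bounded and Lipschitz, Assumption \ref{A4} gives
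\[
|S_n(m)^{1/2}-S_n^0(m)^{1/2}|\le Cn^{-1}\sum_{s,t}\|\widehat\eta_{st}-\eta_{st}\|=O_p(n^{-1/2}).
\]
This proves (ii). \done

\pf{Theorem \ref{thm3}}
Put $e_{st}=\varphi(\eta_{st})-E\varphi(\eta_{st})$ and
\begin{align*}
u_{1t}&=\varphi(z_{1t})-E\varphi(z_{1t}),& v_{1t}&=\varphi(z_{2,t-1})\otimes e_{2t},\\
u_{2t}&=\varphi(z_{2,t-1})-E\varphi(z_{2,t-1}),& v_{2t}&=\varphi(z_{1,t-1})\otimes e_{1t}.
\end{align*}
Define $\widehat u_{st}$ and $\widehat v_{st}$ by using $\widehat z$, $\widehat\eta$ and sample means instead. Their Gram matrices are $M_s$ and $N_s$, so
\[
Q_n=\sum_{s=1}^2\Big\|n^{-1}\sum_t\widehat u_{st}\otimes\widehat v_{st}\Big\|^2.
\]
All these vectors have norm at most $2$, and $\|\widehat z_{st}-z_{st}\|\le C2^{-t}$. Under any coupling, Assumption \ref{A4} and the ergodicity of each series give
\begin{equation}\label{a8}
n^{-1}\sum_t(\|\widehat u_{st}-u_{st}\|+\|\widehat v_{st}-v_{st}\|)=o_p(1).
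\end{equation}

Let $\mu_{si}$ and $\mu'_{sj}$ be the eigenvalues of $E(u_{st}\otimes u_{st})$ and $E(v_{st}\otimes v_{st})$. These operators are non-zero, as neither $\nu_s$ is a point mass. By \eqref{a8} and the ergodic theorem in the trace class, their sample versions converge in trace norm, in probability. By the Lidskii--Mirsky inequality, the ordered eigenvalues converge in $\ell^1$. The variable $\chi=\sum_{s,i,j}\mu_{si}\mu'_{sj}\mathcal Z_{sij}^2$ has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence, under every coupling, $\widehat c_\alpha$ converges in probability to the upper $\alpha$-quantile of $\chi$.

(i) It is enough to prove that $nQ_n$ converges in distribution to $\chi$. The product coupling is ergodic, since both series are mixing. We first remove the estimation effect for $s=1$; the case $s=2$ is the same. Drop the series index from $u_{1t}$, $v_{1t}$, $e_{2t}$ and $\zeta_{2n}$. Write $\phi_t=\varphi(z_{2,t-1})$ and $G_t=\varphi'(\eta_{2t})\Delta_{2t}$, and use bars for sample means. By Taylor's formula and Assumption \ref{A4},
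\[
\widehat u_t\approx u_t-\bar u,\qquad\widehat v_t\approx\phi_t\otimes\{e_t-\bar e+(G_t-\bar G)\zeta_n\},
\]
where the norms of the errors sum over $t$ to $o_p(n^{1/2})$. Therefore
\begin{align*}
n^{-1/2}\sum_t(\widehat u_t\otimes\widehat v_t-u_t\otimes v_t)={}&-\bar u\otimes\sqrt n\,\bar v-\Big[n^{-1}\sum_t(u_t-\bar u)\otimes\phi_t\Big]\otimes\sqrt n\,(\bar e+\bar G\zeta_n)\\
&+\Big[n^{-1}\sum_t(u_t-\bar u)\otimes\phi_t\otimes G_t\Big]\sqrt n\,\zeta_n+o_p(1).
\end{align*}
The vector $u_t$ is centred and independent of $(\phi_t,G_t)$, so $\bar u$ and both brackets tend to zero by the ergodic theorem. The other factors are $O_p(1)$, by Assumption \ref{A4} and because $e_t$ and $v_t$ are bounded martingale differences. The right side is thus $o_p(1)$.

The pair $(u_{1t}\otimes v_{1t},\,u_{2t}\otimes v_{2t})$ is a bounded stationary ergodic martingale difference sequence for $\mathcal H_t=\sigma(Y_{1,\le t},Y_{2,\le t})$. Its first component has mean zero given $(Y_{1,\le t},Y_{2,<t})$, which determines the second, so the components are uncorrelated. By independence, component $s$ has covariance operator $E(u_{st}\otimes u_{st})\otimes E(v_{st}\otimes v_{st})$, with eigenvalues $\mu_{si}\mu'_{sj}$. The Billingsley--Ibragimov central limit theorem applies to every finite-dimensional projection. By orthogonality of martingale differences, the second moment of the remainder is small uniformly in $n$. The normalized sum therefore has a Gaussian limit, whose squared norm has the law of $\chi$.

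(ii) Under an ergodic coupling, \eqref{a8} shows that $Q_n$ converges in probability to $\sum_s\|E(u_{st}\otimes v_{st})\|^2$. It suffices to show that the series are independent if this limit is zero.

Since $Ev_{1t}=0$ by \eqref{model}, the equation $E(u_{1t}\otimes v_{1t})=0$ says that $\int k(x,y)\,\tau(dx)=0$ for all $y$. Here $\tau$ is the law of $(z_{1t},z_{2,t-1},\eta_{2t})$ minus the product of the law of $(z_{1t},z_{2,t-1})$ with $\nu_2$. The Laplace transform of $e^{-\|x\|^2/2}\tau(dx)$ then vanishes identically, so $\tau=0$. As $z_{st}$ determines $Y_{s,\le t}$, the innovation $\eta_{2t}$ is independent of $(Y_{1,\le t},Y_{2,<t})$. In the same way, $E(u_{2t}\otimes v_{2t})=0$ shows that $\eta_{1t}$ is independent of $\mathcal H_{t-1}$.

It follows that $\eta_{1,\ge1-m}$, $\eta_{2,\ge1-m}$ and $\mathcal H_{-m}$ are mutually independent for every $m$. Let $\xi_s$ be a bounded function of $Y_{s,\le0}$. By \eqref{model}, it is a function of $Y_{s,\le-m}$ and $\eta_{s,\ge1-m}$. Since the remote pasts are trivial,
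\[
E(\xi_1\xi_2)=E\big[E(\xi_1\mid Y_{1,\le-m})\,E(\xi_2\mid Y_{2,\le-m})\big]\to E\xi_1\,E\xi_2
\]
as $m\to\infty$. By stationarity, $Y_1$ and $Y_2$ are independent. \done

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Benzoni, S. (2023). Confined extensions and non-standard dynamical filtrations. arXiv:2306.15269.

Biskamp, M. (2012). Pesin's formula for random dynamical systems on $\R^d$. arXiv:1201.1191.

Cheung, Y.-W. and Ng, L. K. (1996). A causality-in-variance test and its application to financial market prices. \emph{J. Econometrics} 72, 33--48.

Daudin, J. J. (1980). Partial association measures and an application to qualitative regression. \emph{Biometrika} 67, 581--590.

Doukhan, P. and Truquet, L. (2026). Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567.

Downarowicz, T. (2011). \emph{Entropy in Dynamical Systems}. Cambridge University Press.

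Froyland, G., Lloyd, S. and Quas, A. (2010). Coherent structures and isolated spectrum for Perron--Frobenius cocycles. \emph{Ergodic Theory Dynam. Systems} 30, 729--756.

Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. \emph{J. Amer. Statist. Assoc.} 77, 304--313.

Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.

Glasner, E. (2003). \emph{Ergodic Theory via Joinings}. American Mathematical Society.

Gray, R. M. (2011). \emph{Entropy and Information Theory}, 2nd ed. Springer.

Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert--Schmidt norms. \emph{Algorithmic Learning Theory}, 63--77.

Haugh, L. D. (1976). Checking the independence of two covariance-stationary time series: a univariate residual cross-correlation approach. \emph{J. Amer. Statist. Assoc.} 71, 378--385.

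Hong, Y. (1996). Testing for independence between two covariance stationary time series. \emph{Biometrika} 83, 615--625.

Ledrappier, F. and Young, L.-S. (1988). Entropy formula for random transformations. \emph{Probab. Theory Related Fields} 80, 217--240.

Lian, Z. and Zhang, J. (2026). The Brin--Katok local entropy formula for non-compact random dynamical systems and an application. arXiv:2611.01896.

Liu, P.-D. (1999). Entropy formula of Pesin type for noninvertible random dynamical systems. \emph{Math. Z.} 230, 201--239.

Ma\~n\'e, R. (1981). A proof of Pesin's formula. \emph{Ergodic Theory Dynam. Systems} 1, 95--102.

Marko, H. (1973). The bidirectional communication theory: a generalization of information theory. \emph{IEEE Trans. Commun.} 21, 1345--1351.

Martins, N. C. and Dahleh, M. A. (2008). Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance. \emph{IEEE Trans. Automat. Control} 53, 1604--1615.

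Massey, J. L. and Massey, P. C. (2005). Conservation of mutual and directed information. \emph{Proc. IEEE Int. Symp. Inform. Theory}, 157--158.

Pierce, D. A. and Haugh, L. D. (1977). Causality in temporal systems: characterizations and a survey. \emph{J. Econometrics} 5, 265--293.

Pinsker, M. S. (1964). \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. \emph{Ann. Math. Statist.} 23, 470--472.

Rosenblatt, M. (2009). A comment on a conjecture of N. Wiener. \emph{Statist. Probab. Lett.} 79, 347--348.

Ruelle, D. (1978). An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.} 9, 83--87.

Ruelle, D. (1979). Ergodic theory of differentiable dynamical systems. \emph{Publ. Math. IH\'ES} 50, 27--58.

Schreiber, T. (2000). Measuring information transfer. \emph{Phys. Rev. Lett.} 85, 461--464.

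Shintani, M. and Linton, O. (2004). Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos. \emph{J. Econometrics} 120, 1--33.

Theiler, J. and Eubank, S. (1993). Don't bleach chaotic data. \emph{Chaos} 3, 771--782.

Thouvenot, J.-P. (1975). Quelques propri\'et\'es des syst\`emes dynamiques qui se d\'ecomposent en un produit de deux syst\`emes dont l'un est un sch\'ema de Bernoulli. \emph{Israel J. Math.} 21, 177--207.

Wang, G., Li, W. K. and Zhu, K. (2018). New HSIC-based tests for independence between two stationary multivariate time series. arXiv:1804.09866.

Yao, S. and Zhou, Y. (2026). A spectral boundary for independence learnability. arXiv:2610.38999.

Zhang, K., Peters, J., Janzing, D. and Sch\"olkopf, B. (2011). Kernel-based conditional independence test and application in causal discovery. \emph{Proc. 27th Conf. Uncertainty in Artificial Intelligence}, 804--813.
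\par}

\end{document}
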